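\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{float,fullpage}
\usepackage{algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Exact Linear Convergence Rate of the Cauchy Algorithm for Restricted Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth convex function is restricted strongly convex exactly when it satisfies the Polyak--{\L}ojasiewicz (PL) inequality. We determine the worst-case rate of the Cauchy algorithm on this whole class, in terms of the PL constant $\mu$ and the Lipschitz constant $L$ of the gradient. Every iteration multiplies the objective gap by at most $r^2$, where $(L-\mu)\arctan\frac{1-r}{1+r}=\mu r$, and a function of two variables attains this factor at every iteration. The factor is strictly larger than the one for strongly convex functions. We also obtain the exact rate for every intermediate modulus of convexity and for inexact search directions.
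\end{abstract}

\section{Introduction}
The Cauchy algorithm minimizes the objective along the negative gradient at each iteration. It is the case $\epsilon=0$ of Algorithm \ref{alg}, which also allows a relative error $\epsilon$ in the direction. For $0\le\alpha\le L$, let $\cF_{\alpha,L}(\RR^n)$ be the set of differentiable functions $f$ such that, for all $x,y\in\RR^n$,
\[
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad
\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge\alpha\|x-y\|^2 .
\]
All objectives below are assumed to have a minimizer, and $f_*$ denotes the minimal value.

\begin{algorithm}[htb]
\caption{The gradient method with exact line search and tolerance $\epsilon$}\label{alg}
\begin{tabbing}
\textbf{Input:} $f\in\cF_{0,L}(\RR^n)$, $x_0\in\RR^n$, $\epsilon\in[0,1)$.\\
1: \textbf{for} $k=0,1,\ldots$ \textbf{do}\\
2: \quad take any $d_k$ with $\|d_k-\nabla f(x_k)\|\le\epsilon\|\nabla f(x_k)\|$;\\
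3: \quad take $\gamma_k\in\arg\min_{\gamma\in\RR}f(x_k-\gamma d_k)$ and set $x_{k+1}=x_k-\gamma_kd_k$;\\
4: \textbf{end for}
\end{tabbing}
\vspace{-10pt}
\end{algorithm}

Under strong convexity, the exact rate was found by de Klerk, Glineur and Taylor.

\begin{theorem}[{\cite[Theorems 1.2 and 5.1]{KGT}}]\label{thm:KGT}
Let $f\in\cF_{\mu,L}(\RR^n)$ with $\mu>0$, and put $\kappa_\epsilon=\frac{\mu(1-\epsilon)}{L(1+\epsilon)}$. Then the iterates of Algorithm \ref{alg} obey
\[
f(x_{k+1})-f_*\le\Big(\frac{1-\kappa_\epsilon}{1+\kappa_\epsilon}\Big)^2(f(x_k)-f_*),\qquad k=0,1,\ldots
\]
\end{theorem}

A convex function is \emph{restricted strongly convex} (RSC) with constant $\nu>0$ if
\begin{equation}\label{RSC}
\ip{\nabla f(x)}{x-x'}\ge\nu\|x-x'\|^2\qquad\text{for all }x\in\RR^n,
\end{equation}
where $x'$ is the minimizer nearest to $x$ \cite{ZY,ZC}. Zhang \cite{Zhang} carried Theorem \ref{thm:KGT} over to the RSC functions of the form $f(x)=h(Ax)$, with $h\in\cF_{\mu,L}(\RR^m)$ and $A$ of full row rank. For the Cauchy algorithm he obtained the factor
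\begin{equation}\label{zhang}
\left(\frac{2-\kappa(A)-\kappa(A)\kappa_h}{2-\kappa(A)+\kappa(A)\kappa_h}\right)^2,
\qquad \kappa_h=\frac{\mu}{L},\quad \kappa(A)=\frac{\lambda^{++}_{\min}(AA^T)}{\lambda_{\max}(AA^T)},
\end{equation}
where $\lambda^{++}_{\min}$ denotes the smallest positive eigenvalue. In this note we drop the composite form and find the exact rate for all smooth RSC functions.

We measure the conditioning by the Polyak--{\L}ojasiewicz (PL) inequality
\begin{equation}\label{PL}
\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f_*)\qquad\text{for all }x\in\RR^n .
\end{equation}
A function in $\cF_{0,L}(\RR^n)$ satisfies \eqref{RSC} for some $\nu>0$ if and only if it satisfies \eqref{PL} for some $\mu>0$ \cite[Theorem 2]{KNS}. For $0<\mu<L$ and $0\le\alpha\le\mu$, let $\cP_{\alpha,\mu,L}(\RR^n)$ consist of the functions in $\cF_{\alpha,L}(\RR^n)$ that satisfy \eqref{PL}. Thus every smooth RSC function lies in some $\cP_{0,\mu,L}(\RR^n)$, while $\cP_{\mu,\mu,L}(\RR^n)=\cF_{\mu,L}(\RR^n)$.

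Our main result is the following.

\begin{theorem}\label{thm:main}
Let $0<\mu<L$, and let $r$ be the unique root in $(0,1)$ of
\begin{equation}\label{root}
(L-\mu)\arctan\frac{1-r}{1+r}=\mu r .
\end{equation}
For every $f\in\cP_{0,\mu,L}(\RR^n)$, the iterates of the Cauchy algorithm obey
\begin{equation}\label{rate}
f(x_{k+1})-f_*\le r^2\,(f(x_k)-f_*),\qquad k=0,1,\ldots
\end{equation}
For every $n\ge2$ there are $f\in\cP_{0,\mu,L}(\RR^n)$ and a nonoptimal $x_0$ for which each line search has a unique solution and \eqref{rate} is an equality for all $k$. Moreover,
\begin{equation}\label{sandwich}
\Big(\frac{L-\mu}{L+\mu}\Big)^2<r^2<\frac{L-\mu}{L+3\mu}.
\end{equation}
\end{theorem}

Theorems \ref{thm:KGT} and \ref{thm:main} are both special cases of one exact result. To state it, put
\[
\eta=\frac{\mu}{L-\mu},\qquad \sigma=\frac{\alpha}{L-\alpha},\qquad \delta=1-\frac{\sigma}{\eta}\in[0,1],\qquad \theta=\arccos\epsilon\in\Big(0,\frac\pi2\Big].
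\]
Given $r\in(\epsilon,1]$ and $t>0$, define for $s\in[r,1]$
\[
N(s)=\sqrt{t^2+\delta(1-s^2)},\qquad \varphi(s)=\arctan t+\int_r^s\frac{\delta\,d\tau}{N(\tau)},
\]
and consider the following two equations in $(r,t)$:
\begin{align}
\varphi(r)+\varphi(1)&=\theta,\label{E1}\\
\cos\varphi(r)\int_r^1\cos\varphi(s)\,ds&=\eta\,(r-\epsilon).\label{E2}
\end{align}

\begin{theorem}\label{thm:general}
Let $0<\mu<L$, $0\le\alpha\le\mu$ and $0\le\epsilon<1$. The system \eqref{E1}--\eqref{E2} has exactly one solution with $r\in(\epsilon,1)$ and $t>0$, and this $r$ has the following properties.
\begin{enumerate}
\item[(i)] Algorithm \ref{alg} satisfies \eqref{rate} for every $f\in\cP_{\alpha,\mu,L}(\RR^n)$.
\item[(ii)] For every $n\ge2$ there are $f\in\cP_{\alpha,\mu,L}(\RR^n)$, a nonoptimal $x_0$ and admissible directions $d_k$ for which each line search has a unique solution and \eqref{rate} is an equality for all $k$.
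\item[(iii)] $r\ge\frac{1-\kappa_\epsilon}{1+\kappa_\epsilon}$, with equality if and only if $\alpha=\mu$.
\end{enumerate}
\end{theorem}

The proof of (i) gives an explicit step-length that achieves \eqref{rate}. It can be used if the infimum in a line search is not attained.

Linear convergence of the Cauchy algorithm on RSC functions was proved by Sch\"opfer \cite{Sch}, and the factor $1-\kappa$, where $\kappa=\mu/L$, is classical under \eqref{PL} \cite{Polyak,KNS}. The best explicit bounds that we know of come from fixed step-lengths, whose one-step guarantees pass to exact line search. On $\cP_{0,\mu,L}(\RR^n)$, the bound of Abbaszadehpeivasti, de Klerk and Zamani \cite[Theorem 3 and Corollary 1]{AKZ} at its best step-length is $1/(1+3\kappa)$ for $\kappa\le1/9$, and $1-4\kappa/(1+\sqrt\kappa)^2$ otherwise. That of Cortild and Ketels \cite[Theorem 3.1]{CK}, which does not need convexity, is $1-\kappa(3-\kappa)^2/4$. For small $\kappa$ these are $1-3\kappa+O(\kappa^2)$ and $1-\frac94\kappa+O(\kappa^2)$, whereas $r^2=1-4\kappa+O(\kappa^2)$ by \eqref{sandwich}. At $\kappa=1/2$ they are about $0.314$ and $0.219$, the exact factor is about $0.162$, and the strongly convex factor is $1/9$. It is shown in \cite{CK} that PL functions and strongly convex functions have the same worst case for fixed step-lengths in $(0,1/L]$ and near $2/L$. By \eqref{sandwich}, this is false for exact line search, even among convex functions.

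Several ingredients of the proof are known. Adding valid inequalities with suitable weights is the method of performance estimation \cite{DT,THG,KGT}. Imposing \eqref{PL} only at the iterates is known to lose information \cite{RHT,HL}. We impose it along a gradient curve, a standard device for {\L}ojasiewicz inequalities \cite{BDLM} that is also used in \cite{CK}. Our curve belongs to a sup-convolution of $f$ in the sense of Lasry and Lions \cite{LL}. The worst-case function is assembled from a convex hull and a Moreau envelope, in the spirit of \cite{THG}. The new ingredients are the extremal curve, which for Theorem \ref{thm:main} is a chain of cycloid arcs, and a continuum of weights that certifies it.

In terms of the constant in \eqref{RSC}, we get a one-step bound that is sharp to first order in $\nu/L$.

\begin{corollary}\label{cor:RSC}
Let $f\in\cF_{0,L}(\RR^n)$ satisfy \eqref{RSC} with $0<\nu<L$. Then the iterates of the Cauchy algorithm obey
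\[
f(x_{k+1})-f_*\le\frac{L-\nu}{L+\nu}\,(f(x_k)-f_*),\qquad k=0,1,\ldots
\]
If $n\ge2$ and $\nu\le L/3$, the factor cannot be replaced by any number below $1-2\nu/L$.
\end{corollary}

For completeness we also record the exact rate for the composite functions of \cite{Zhang}. This is elementary, since it needs only the known case $\alpha=\mu$ on a subspace.

\begin{corollary}\label{cor:comp}
Let $f(x)=h(Ax)$, where $h\in\cF_{\mu,L}(\RR^m)$, $\mu>0$, and $A\in\RR^{m\times n}$ is any nonzero matrix. Then the iterates of the Cauchy algorithm obey
\[
f(x_{k+1})-f_*\le\left(\frac{1-\kappa(A)\kappa_h}{1+\kappa(A)\kappa_h}\right)^2(f(x_k)-f_*),\qquad k=0,1,\ldots
\]
For each $A$ of rank at least two, some $h$ and some nonoptimal $x_0$ give equality for all $k$. For a quadratic $\frac12x^TQx+c^Tx$ that has a minimizer, with $Q\ne0$ positive semidefinite, the factor is
$\Big(\frac{\lambda_{\max}(Q)-\lambda^{++}_{\min}(Q)}{\lambda_{\max}(Q)+\lambda^{++}_{\min}(Q)}\Big)^2$.
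\end{corollary}

This is strictly smaller than \eqref{zhang} whenever $\kappa(A)<1$, and the last statement answers the question raised in \cite{Zhang}. We leave open the exact rate as a function of $\nu/L$, which over many iterations may be better than the one-step rate.

\section{Proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Replacing $f$ by $(f-f_*)/L$ does not change $\eta$ or $\sigma$, so we take $L=1$ and $f_*=0$. Steps 1 and 2 construct a planar arc. Steps 3 and 4 prove (i), and Steps 5 and 6 prove (ii), for any solution of \eqref{E1}--\eqref{E2}. Step 7 gives uniqueness and (iii). We use two elementary identities. Since $(s/N)'=(t^2+\delta)/N^3$ and $N(1)=t$,
\begin{equation}\label{int}
\int_r^1\frac{ds}{N(s)^3}=\frac{N(r)-rt}{t\,N(r)\,(t^2+\delta)} .
\end{equation}
By completing the square, for all vectors $g$ and $z$,
\begin{equation}\label{square}
\min_v\Big\{\tfrac12\|v+g-z\|^2-\tfrac12\|g\|^2-\ip gv-\tfrac\alpha2\|v\|^2\Big\}=-\ip gz-\tfrac\sigma2\|z\|^2 .
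\end{equation}

\textbf{Step 1. The system has a solution.} The left side of \eqref{E1} is $H(r,t)=2\arctan t+\int_r^1\delta/N\,ds$. By \eqref{int} and $\delta\le1$,
\[
\frac{\partial H}{\partial t}=\frac{2}{1+t^2}-\delta t\int_r^1\frac{ds}{N^3}\ge\frac2{1+t^2}-\frac{\delta}{t^2+\delta}\ge\frac1{1+t^2}>0 .
\]
For $r\in(\epsilon,1]$ we have $H(r,0+)=\sqrt\delta\arccos r<\theta$ and $H(r,1)\ge\pi/2\ge\theta$. Hence \eqref{E1} determines a unique $t=t(r)>0$, and $t(r)$ is continuous.

Take this $t$ and write $\psi=\arctan t=\varphi(r)$. The function $\varphi$ is nondecreasing and convex, with range $[\psi,\theta-\psi]\subset(0,\pi/2)$. Therefore $\varphi\le\theta/2\le\pi/4$ on the first half of $[r,1]$, and the left side of \eqref{E2} is at least $(1-r)/4$. It thus exceeds the right side for $r$ near $\epsilon$, and it is smaller than the right side at $r=1$. So a solution with $r\in(\epsilon,1)$ exists. We fix one.

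\textbf{Step 2. A planar arc.} Identify $\RR^2$ with $\mathbb C$. Put $q=\eta/\cos\psi$ and, for $s\in[r,1]$,
\[
g_0=qe^{i\theta},\qquad g_1=rq,\qquad T(s)=e^{i\varphi(s)},\qquad \hat z(s)=\int_1^sT(\tau)\,d\tau,\qquad G(s)=g_0+\sigma\hat z(s).
\]
Since $1\pm it=e^{\pm i\psi}/\cos\psi$, equation \eqref{E1} gives $g_0=\eta(1+it)T(1)$ and $g_1=\eta r(1-it)T(r)$. We claim that
\begin{equation}\label{G}
G(s)=\eta\,(s+iN(s))\,T(s),\qquad\text{and hence}\qquad \ip{G(s)}{T(s)}=\eta s .
\end{equation}
The two sides of the first formula agree at $s=1$. Because $N'=-\delta s/N$ and $\varphi'=\delta/N$, the right side has derivative $\eta(1-\delta)T=\sigma T=G'$, which proves the claim. Integrating the second formula yields
\begin{equation}\label{model}
\ip{g_0}{\hat z(s)}+\tfrac\sigma2\|\hat z(s)\|^2=-\tfrac\eta2(1-s^2),\qquad s\in[r,1].
\end{equation}

The vectors $g_0,g_1$ form a real basis of the plane. So we can write
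\[
\hat z(s)=-a(s)g_0-b(s)g_1
\]
with smooth real functions $a,b$ that vanish at $1$. Put $\gamma_*=1+a(r)$. At $s=r$, the imaginary part reads $a(r)q\sin\theta=\int_r^1\sin\varphi\,ds>0$, so $\gamma_*>1$. By \eqref{E2}, the real part reads $q(\epsilon a(r)+rb(r))=q(r-\epsilon)$, that is,
\begin{equation}\label{gamma}
\epsilon\gamma_*+r\,b(r)=r .
\end{equation}

\textbf{Step 3. A curve of quadratic upper bounds.} Let $f\in\cP_{\alpha,\mu,1}(\RR^n)$. Fix a nonoptimal $x$, and put $g=\nabla f(x)\neq0$ and $u=f(x)-\frac12\|g\|^2$. Note that $u\ge f(x-g)\ge0$. We show that there is a Lipschitz curve $z:[r,1]\to\RR^n$ with $z(1)=0$ such that
\begin{align}
\tfrac12\|z'(s)\|^2&\le u/\eta&&\text{for almost all }s,\label{speed}\\
f(x+v)&\le s^2u+\tfrac12\|v+g-z(s)\|^2&&\text{for all }s\in[r,1],\ v\in\RR^n.\label{upper}
\end{align}

For $\ell>1$ let $F(p)=\max_y\{f(y)-\frac\ell2\|y-p\|^2\}$. The maximand is strongly concave. Hence it has a unique maximizer $y_p$, which is Lipschitz in $p$, and $F$ is differentiable with $\nabla F(p)=\ell(y_p-p)=\nabla f(y_p)$. By \eqref{PL},
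\[
F(p)=f(y_p)-\frac1{2\ell}\|\nabla f(y_p)\|^2\le\frac{K_\ell}2\|\nabla F(p)\|^2,\qquad K_\ell=\frac1\mu-\frac1\ell .
\]
At $p=x-g/\ell$ we have $y_p=x$, so $F(p)=u_\ell:=f(x)-\|g\|^2/(2\ell)>0$. Solve
\[
\xi'(s)=2su_\ell\,\frac{\nabla F(\xi(s))}{\|\nabla F(\xi(s))\|^2},\qquad \xi(1)=x-g/\ell,
\]
backwards from $s=1$. The vector field is locally Lipschitz on $\{F>0\}$. Along the solution $F(\xi(s))=s^2u_\ell$, and therefore $\|\xi'\|^2\le2K_\ell u_\ell$. For $s\ge r$ the solution thus stays in a compact subset of $\{F>0\}$, so it exists on all of $[r,1]$. The definition of $F$ gives $f(y)\le s^2u_\ell+\frac\ell2\|y-\xi(s)\|^2$ for all $y$.

Now let $\ell\downarrow1$, so that $u_\ell\to u$ and $K_\ell\to1/\eta$. By the Arzel\`a--Ascoli theorem, a subsequence of the curves $\xi$ converges uniformly. Writing the limit as $x-g+z$, we obtain \eqref{speed} and \eqref{upper}.

We also have the lower bound $f(x+v)\ge u+\frac12\|g\|^2+\ip gv+\frac\alpha2\|v\|^2$. Comparing it with \eqref{upper} and using \eqref{square} gives
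\begin{equation}\label{obstacle}
\ip g{z(s)}+\tfrac\sigma2\|z(s)\|^2\le-(1-s^2)u,\qquad s\in[r,1].
\end{equation}

\textbf{Step 4. The upper bound.} We add \eqref{speed} and \eqref{obstacle} with weights that eliminate $u$. Put
\[
c_0=\eta r(N(r)+rt),\qquad w(s)=\frac{c_0}{N(s)},\qquad \lambda(s)=\frac{c_0\delta}{\eta N(s)^3},\qquad \lambda_0=\frac{rt}{N(r)} .
\]
Let $\Lambda$ be the nonnegative measure on $[r,1]$ that is the sum of $\lambda(s)\,ds$ and an atom of mass $\lambda_0$ at $r$. We have $\delta(1-s^2)=N^2-t^2$ and $N(r)^2-r^2t^2=(t^2+\delta)(1-r^2)$. With \eqref{int}, these give
\begin{equation}\label{balance}
\int(1-s^2)\,d\Lambda=\lambda_0(1-r^2)+\frac1\eta\int_r^1w\,ds-\frac{c_0t^2}{\eta}\int_r^1\frac{ds}{N^3}=\frac1\eta\int_r^1w\,ds .
\end{equation}
Moreover, by \eqref{G},
\begin{equation}\label{EL}
(wT)'=\frac{c_0\delta}{N^3}(s+iN)T=\lambda G,\qquad w(r)T(r)=\eta r(1+\lambda_0)T(r)=\lambda_0G(r)+g_1 .
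\end{equation}

On the real Lipschitz functions on $[r,1]$ that vanish at $1$, consider the positive semidefinite form
\[
B(\chi_1,\chi_2)=\int_r^1w\,\chi_1'\chi_2'\,ds+\sigma\int\chi_1\chi_2\,d\Lambda .
\]
For a vector-valued function $z$ with coordinates $z_j$, write $B[z]=\sum_jB(z_j,z_j)$. For any real Lipschitz $\chi$ with $\chi(1)=0$, integration by parts and \eqref{EL} give
\[
\int_r^1wT\chi'\,ds=-\int G\chi\,d\Lambda-g_1\chi(r).
\]
Substitute $T=-a'g_0-b'g_1$ and $G=(1-\sigma a)g_0-\sigma bg_1$, and compare the coefficients of $g_0$ and $g_1$. The result is
\begin{equation}\label{repr}
B(a,\chi)=\int\chi\,d\Lambda,\qquad B(b,\chi)=\chi(r).
\end{equation}
In particular $b(r)=B(b,b)\ge0$.

For the curve of Step 3, relations \eqref{repr}, \eqref{speed}, \eqref{obstacle} and \eqref{balance} yield
\begin{align*}
B[z+ag]-B(a,a)\|g\|^2&=\int_r^1w\|z'\|^2ds+\int\big(2\ip gz+\sigma\|z\|^2\big)\,d\Lambda\\
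&\le2u\Big(\frac1\eta\int_r^1w\,ds-\int(1-s^2)\,d\Lambda\Big)=0 .
\end{align*}
For the triple $(z,g,u)=(\hat z,g_0,\eta/2)$, both \eqref{speed} and \eqref{obstacle} are equalities, by $\|T\|=1$ and \eqref{model}. The same computation then gives $B(b,b)\|g_1\|^2=B(a,a)\|g_0\|^2$, so $B(a,a)=r^2b(r)$. Returning to the curve of Step 3, we apply the Cauchy--Schwarz inequality to the second identity in \eqref{repr}, one coordinate at a time:
\[
\|z(r)+a(r)g\|^2\le B(b,b)\,B[z+ag]\le r^2b(r)^2\|g\|^2 .
\]
If $\|d-g\|\le\epsilon\|g\|$, this and \eqref{gamma} imply
\[
\|-\gamma_*d+g-z(r)\|\le\gamma_*\|d-g\|+\|z(r)+a(r)g\|\le(\epsilon\gamma_*+rb(r))\|g\|=r\|g\| .
\]
Taking $s=r$ and $v=-\gamma_*d$ in \eqref{upper}, we conclude that
\[
f(x-\gamma_*d)\le r^2u+\tfrac12r^2\|g\|^2=r^2f(x).
\]
The exact line search does at least as well, which proves (i).

\textbf{Step 5. A self-similar chain of arcs.} Let $R$ be the reflection $Rv=e^{i\theta}\bar v$, and let $S=rR$. By \eqref{E1}, $RT(1)=T(r)$. So the rule $T(rs)=RT(s)$ extends $T$ continuously to $(0,\infty)$. The set $T([r,1])=\{e^{i\phi}:\psi\le\phi\le\theta-\psi\}$ is invariant under $R$, so the extension takes no new values. Put
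\[
\zeta(s)=\int_0^sT(\tau)\,d\tau,\qquad\text{so that}\qquad \zeta(rs)=S\zeta(s),\quad \|\zeta(s)\|\le s .
\]
Extend $\hat z(s)=\zeta(s)-\zeta(1)$ and $G=g_0+\sigma\hat z$ to $[0,\infty)$, and let
\[
D(s)=\tfrac\eta2(s^2-1)-\ip{g_0}{\hat z(s)}-\tfrac\sigma2\|\hat z(s)\|^2 .
\]
By \eqref{model}, $D=0$ on $[r,1]$. For any other $s>0$, choose $\tau\in[r,1]$ with $T(\tau)=T(s)$. By \eqref{G},
\[
D'(s)=\eta(s-\tau)-\ip{G(s)-G(\tau)}{T(\tau)},\qquad\text{where}\quad \|G(s)-G(\tau)\|\le\sigma|s-\tau| .
\]
As $\sigma\le\eta$, it follows that $D'\le0$ on $(0,r)$ and $D'\ge0$ on $(1,\infty)$, strictly if $\alpha<\mu$. Thus $D\ge0$ everywhere, and $D>0$ outside $[r,1]$ if $\alpha<\mu$.

Note that $Sg_0=g_1$. For integers $k\ge0$ and real $s\ge0$, define
\begin{gather*}
g_k=S^kg_0,\qquad x_k=\zeta(r^k)+g_k=S^kx_0,\\
U_s(y)=\tfrac\eta2s^2+\tfrac12\|y-\zeta(s)\|^2,\qquad P_k(y)=U_{r^k}(x_k)+\ip{g_k}{y-x_k}+\tfrac\alpha2\|y-x_k\|^2 .
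\end{gather*}
Identity \eqref{square} gives $\min_y(U_s-P_0)(y)=D(s)$. Since $U_{r^ks}(S^ky)=r^{2k}U_s(y)$ and $P_k(S^ky)=r^{2k}P_0(y)$, we get
\begin{equation}\label{PU}
U_s(y)-P_k(y)\ge r^{2k}D(s/r^k)\ge0\qquad\text{for all }s,\ k,\ y .
\end{equation}

\textbf{Step 6. The worst-case function.} Write $U_s(y)=\frac\alpha2\|y\|^2+\frac{1-\alpha}2\|y-p_s\|^2+e_s$, where
\[
p_s=\frac{\zeta(s)}{1-\alpha},\qquad e_s=\tfrac\eta2s^2-\tfrac\sigma2\|\zeta(s)\|^2\ge0 .
\]
Let $C\subset\RR^2\times\RR$ be the convex hull of $\{(p_s,e_s):0\le s\le1\}$, a compact set. Define
\[
f(y)=\tfrac\alpha2\|y\|^2+\tilde f(y),\qquad \tilde f(y)=\min_{(p,e)\in C}\Big\{\tfrac{1-\alpha}2\|y-p\|^2+e\Big\}.
\]
The function $\tilde f$ is a Moreau envelope of a closed proper convex function. It is therefore convex, and its gradient is $(1-\alpha)$-Lipschitz and equals $(1-\alpha)(y-p)$ for the minimizing pair $(p,e)$. Hence $f\in\cF_{\alpha,1}(\RR^2)$. Also $0\le f\le U_s$ for $s\in[0,1]$, and $f_*=f(0)=0$.

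Fix $y$, and write its minimizing pair as a finite convex combination $(p,e)=\sum_j\beta_j(p_{s_j},e_{s_j})$ with all $\beta_j>0$. The points $y_j=y-p+p_{s_j}$ satisfy $\sum_j\beta_jy_j=y$, so
\[
\tilde f(y)\le\sum_j\beta_j\tilde f(y_j)\le\sum_j\beta_j\Big(\tfrac{1-\alpha}2\|y_j-p_{s_j}\|^2+e_{s_j}\Big)=\tilde f(y).
\]
Equality holds throughout, so $(p_{s_j},e_{s_j})$ is the minimizing pair for $y_j$. Consequently
\begin{equation}\label{decomp}
\tilde f(y)=\sum_j\beta_j\tilde f(y_j),\qquad f(y_j)=U_{s_j}(y_j),\qquad \nabla\tilde f(y_j)=\nabla\tilde f(y).
\end{equation}

\emph{The PL inequality.} Since $U_{s_j}$ touches $f$ from above at $y_j$, we have $\nabla f(y_j)=y_j-\zeta(s_j)$. In addition, $s_j$ minimizes $s\mapsto U_s(y_j)$ on $[0,1]$. If $s_j>0$, the derivative at $s_j$ is nonpositive, which means $\eta s_j\le\ip{\nabla f(y_j)}{T(s_j)}$. So $\eta s_j\le\|\nabla f(y_j)\|$ in all cases, and
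\[
f(y_j)=\tfrac\eta2s_j^2+\tfrac12\|\nabla f(y_j)\|^2\le\tfrac12\Big(\frac1\eta+1\Big)\|\nabla f(y_j)\|^2=\frac1{2\mu}\|\nabla f(y_j)\|^2 .
\]
Let $V=\sum_j\beta_j\|y_j-y\|^2$. By \eqref{decomp},
\[
\sum_j\beta_jf(y_j)=f(y)+\tfrac\alpha2V,\qquad \sum_j\beta_j\|\nabla f(y_j)\|^2=\|\nabla f(y)\|^2+\alpha^2V .
\]
Therefore $\|\nabla f(y)\|^2\ge2\mu f(y)+\alpha(\mu-\alpha)V\ge2\mu f(y)$, and $f\in\cP_{\alpha,\mu,1}(\RR^2)$.

\emph{The iterates.} The function $P_k-\frac\alpha2\|\cdot\|^2$ is affine. So \eqref{decomp} and \eqref{PU} give
\begin{equation}\label{fP}
f(y)-P_k(y)=\sum_j\beta_j(U_{s_j}-P_k)(y_j)\ge r^{2k}\sum_j\beta_jD(s_j/r^k)\ge0 .
\end{equation}
Thus $P_k\le f\le U_{r^k}$, and the outer two functions agree at $x_k$. It follows that
\[
f(x_k)=r^{2k}f(x_0)>0,\qquad \nabla f(x_k)=g_k .
\]
Put $d_0=g_0-\frac\epsilon rg_1=iq\sin\theta$ and $d_k=S^kd_0$. Then $\|d_k-g_k\|=\epsilon\|g_k\|$ and $\ip{d_k}{g_{k+1}}=0$. By \eqref{gamma},
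\[
x_0-x_1=-\hat z(r)+g_0-g_1=\gamma_*g_0+(b(r)-1)g_1=\gamma_*d_0 ,
\]
so $x_{k+1}=x_k-\gamma_*d_k$ for every $k$. As $f$ is convex and $\nabla f(x_{k+1})$ is orthogonal to $d_k$, the point $x_{k+1}$ solves the line search.

\emph{Uniqueness in the line search.} For $\alpha>0$ this follows from strong convexity. Let $\alpha=0$ and $k\ge1$, and let $y$ minimize $f$ on the line through $x_{k-1}$ and $x_k$. Then $f(y)=f(x_k)=P_k(y)$. Since $P_k\le f$, we get $y-p=\nabla f(y)=g_k$. By \eqref{fP}, $D(s_j/r^k)=0$ and hence $s_j\le r^k$ for all $j$. The equality $f(y)=f(x_k)$ now reads $\sum_j\beta_js_j^2=r^{2k}$. So $s_j=r^k$ for all $j$, and $y=x_k$.

This proves (ii) for $n=2$. For $n>2$, let $f$ depend on the first two coordinates only.

\textbf{Step 7. Uniqueness and comparison.} Given two solutions of \eqref{E1}--\eqref{E2}, apply the bound (i) of each to the example (ii) of the other. This shows that they have the same $r$, and then the same $t$ by Step 1.

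The number $\frac{1-\kappa_\epsilon}{1+\kappa_\epsilon}$ is the root of the linear equation $\eta(r-\epsilon)=(1-r)\cos^2(\theta/2)$, because $\cos^2(\theta/2)=(1+\epsilon)/2$. If $\alpha=\mu$, then $\varphi\equiv\theta/2$ and this equation is \eqref{E2}. If $\alpha<\mu$, then $\omega=\theta/2-\psi>0$. The convex function $\varphi$ lies below its chord, so \eqref{E2} gives
\[
\eta(r-\epsilon)\ge(1-r)\cos\frac\theta2\,\cos\psi\,\frac{\sin\omega}{\omega}>(1-r)\cos\frac\theta2\,\cos\psi\cos\omega>(1-r)\cos^2\frac\theta2 .
\]
Hence $r>\frac{1-\kappa_\epsilon}{1+\kappa_\epsilon}$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\alpha=\epsilon=0$, so that $\delta=1$ and $\theta=\pi/2$. Equation \eqref{root} reads $\pi/4-\arctan r=\eta r$, and by monotonicity it has exactly one root in $(0,1)$. For this root, put $t=r$ and $\psi=\arctan r$. Then $\varphi(s)=\arcsin(s\cos\psi)$, so $\varphi(r)=\psi$ and $\varphi(1)=\pi/2-\psi$. This is \eqref{E1}. Since $\cos\psi\,ds=\cos\varphi\,d\varphi$, the left side of \eqref{E2} equals
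\[
\int_\psi^{\pi/2-\psi}\cos^2\varphi\,d\varphi=\frac\pi4-\psi=\eta r .
\]
Theorem \ref{thm:general} now gives every assertion except the second inequality in \eqref{sandwich}. For that one, note that
\[
\eta r=\arctan\frac{1-r}{1+r}<\frac{1-r^2}{(1+r)^2}\le\frac{1-r^2}{4r},
\]
so $r^2<1/(1+4\eta)=(L-\mu)/(L+3\mu)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:RSC}]
Let $g=\nabla f(x)$. By \eqref{RSC}, $\|x-x'\|\le\|g\|/\nu$. The standard inequality for smooth convex functions \cite[Theorem 4]{THG}, applied to $x$ and $x'$, gives
\[
f(x)-f_*\le\ip g{x-x'}-\frac{\|g\|^2}{2L}\le\Big(\frac1\nu-\frac1{2L}\Big)\|g\|^2 .
\]
So \eqref{PL} holds with $\mu=\nu L/(2L-\nu)<L$. For this value, $\frac{L-\mu}{L+3\mu}=\frac{L-\nu}{L+\nu}$, and Theorem \ref{thm:main} gives the bound.

For the last claim it suffices to take $L=1$ and $n=2$. Put $M=(1/\nu-1)/2\ge1$ and
\[
f(x)=\min_{\|p\|_\infty\le M}\Big\{\|p\|_\infty+\tfrac12\|x-p\|^2\Big\}.
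\]
This Moreau envelope lies in $\cF_{0,1}(\RR^2)$, and its only minimizer is $0$. Let $p$ attain the minimum. Then $g=\nabla f(x)=x-p$ is a subgradient at $p$ of the norm $\|\cdot\|_\infty$ restricted to the box, so $\ip gp\ge\|p\|_\infty\ge\|p\|^2/(2M)$. Therefore
\[
\ip gx\ge\frac{\|p\|^2}{2M}+\|g\|^2\ge\frac{\|p+g\|^2}{2M+1}=\nu\|x\|^2 ,
\]
which is \eqref{RSC}. At $x_0=(M+1,M)$ we have $p=(M,M)$, $g=(1,0)$ and $f(x_0)=M+\frac12$. At $x_1=(M-1,M)$ we have $p=(M-1,M-1)$, $g=(0,1)$ and $f(x_1)=M-\frac12$. So $x_1$ solves the line search from $x_0$, and $f(x_1)/f(x_0)=1-2\nu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:comp}]
Let $W$ be the range of $A^T$, and put $\mu'=\mu\lambda^{++}_{\min}(AA^T)$ and $L'=L\lambda_{\max}(AA^T)$. The gradient of $f$ lies in $W$, and $f(x)$ depends only on the projection of $x$ onto $W$. So the projected iterates are the Cauchy iterates of $f|_W\in\cF_{\mu',L'}(W)$. Since $\mu'/L'=\kappa(A)\kappa_h$, Theorem \ref{thm:KGT} with $\epsilon=0$ gives the bound.

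Suppose that $A$ has rank at least two. Let $v$ be a unit eigenvector of $AA^T$ for its largest eigenvalue, and take $h(y)=\frac\mu2\|y\|^2+\frac{L-\mu}2\ip vy^2$. Then $f|_W$ is a quadratic with extreme eigenvalues $\mu'$ and $L'$. For such a quadratic, a suitable starting point gives the factor $\big(\frac{L'-\mu'}{L'+\mu'}\big)^2$ at every iteration \cite[Example 1.3]{KGT}.

Finally, a quadratic with Hessian $Q$ and minimizer $x_*$ equals $h(Ax)$ with $A=Q^{1/2}$ and $h(y)=f_*+\frac12\|y-Ax_*\|^2$. Here $\kappa_h=1$ and $AA^T=Q$.
\end{proof}

\end{document}
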